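# The Minimax Width of Certified Cost Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

The operating cost of an order policy over the next $H$ periods can be forecast by intervals that miss at most a fraction $\beta$ of the time, whatever the demand. We ask how narrow such intervals can be in the worst case. For unrelated targets, the best average width is a fraction $1-\beta$ of the cost range. Successive horizon costs overlap, however, and we show that this changes the answer to approximately $1-e\beta$. For $n$ forecasts, the minimax relative width is

$$
1-e\beta\left(1-\frac{\pi^2+o(1)}{2\ln^2N}\right),\qquad N=\min\left\{H,\ \frac1\beta,\ \beta n,\ \frac nH\right\},
$$

uniformly as $N\to\infty$. An explicit method with finite-sample coverage attains this width. No valid method can guarantee a width below $1-e\beta$, for any values of the parameters.

## 1. Introduction

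Budgeting for an inventory system requires forecasts of its operating cost, often without a reliable model of demand. Hult, Zachariah and Stoica [1] constructed order policies with a certified service level, together with prediction intervals for their cost over the next $H$ periods. The intervals attain a prescribed coverage for every bounded demand sequence, in the manner of online conformal prediction [2, 3]. Their width is examined experimentally in [1], but no guarantee is given for it.

Coverage guarantees for multi-step and delayed prediction can be found in [4, 5]. In one-step prediction, Srinivas [6] determines the trade-off between errors and width relative to the best fixed interval. The price of a pathwise coverage constraint on independent data is studied in [7, 8]. These results do not exploit the feature that distinguishes cost inference: the targets are *overlapping sums* of one bounded sequence. Future averages of an arbitrary sequence can be predicted accurately by a forecaster who chooses the time and the horizon [9, 10], but in [1] the horizon is fixed and a forecast is due in every period.

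In this letter, we determine what the overlap is worth. Reporting the entire cost range always gives coverage, and each permitted miscoverage event can be traded for one such range by reporting a single point instead. For unrelated targets, no better rate of exchange can be guaranteed. For horizon costs, we prove that the optimal rate tends to $e=2.718\ldots$ exactly when the number $N$ above tends to infinity. We also find the leading correction, including its constant.

Our proofs use an exponentially weighted sine, both to narrow the intervals and to generate costs that are hard to predict. This device is borrowed from the analysis of fronts with a cutoff by Brunet and Derrida [11]. Closely related recurrences govern search on rays [12], where a bounded range also gives an inverse squared-logarithmic correction [13], and the constant $e$ is familiar from online bidding [14]. To our knowledge, the width problem and both of its reductions to such recurrences are new. All proofs are self-contained.

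**Notation.** We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, $(x)^+=x\vee0$, $\mathbb 1(\cdot)$ for an indicator and $|\cdot|$ for Lebesgue measure. Constants in $O(\cdot)$ are absolute.

## 2. Problem formulation

As in [1], the stock $X_t$, order $U_t\ge0$ and demand $W_t\in[0,W^{\max})$ are related by

$$
X_{t+1}=(X_t+U_t-W_t)^+ .
$$

An order policy incurs bounded costs $C_0,\dots,C_{T-1}$, which we normalize to $[0,1]$. The targets are the $n=T-H+1$ horizon costs

$$
C_t^H=\sum_{\tau=t}^{t+H-1}C_\tau\in[0,H],\qquad t=0,\dots,n-1 .
$$

An inference method reports at time $t$ an interval $\mathcal C_t\subseteq[0,H]$, which is a deterministic, measurable function of $C_0,\dots,C_{t-1}$. Rounding $\beta\le1$ down if necessary, we take $m=\beta n$ to be an integer, and we assume $m\ge1$. A method is *valid* if, for every cost sequence,

$$
\boxed{\ \sum_{t=0}^{n-1}\mathbb 1\left(C_t^H\notin\mathcal C_t\right)\le m\ }\tag{1}
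$$

We call each nonzero term in (1) a *miss*. The *saving* of a method, relative to always reporting $[0,H]$, is

$$
G=\sum_{t=0}^{n-1}\left(1-\frac{|\mathcal C_t|}{H}\right).
$$

Our problem is to find the *exchange rate* $\rho=\rho(n,H,\beta)$ defined by

$$
\boxed{\ \inf_{\text{valid methods}}\ \sup_{\text{costs}}\ \frac1n\sum_{t=0}^{n-1}\frac{|\mathcal C_t|}{H}=1-\rho\beta\ }\tag{2}
$$

Thus $\rho m$ is the largest saving that can be guaranteed. The answer will depend on

$$
N=\min\left\{H,\ \frac1\beta,\ m,\ \frac nH\right\}=\frac{H\wedge m}{1\vee\beta H}.\tag{3}
$$

Reporting a single point $m$ times, and $[0,H]$ otherwise, shows that $\rho\ge1$. If the targets were arbitrary numbers in $[0,H]$, this would be optimal: for independent uniform targets, the expected saving equals the expected number of misses (cf. [6]). In particular, $\rho=1$ when $H=1$.

**Remark 1.** The method below applies to any policy with bounded costs. Conversely, the worst case in (2) occurs within the model of [1]. The policy $U_t=W^{\max}-X_t$ meets every service level, and its holding cost $C_t=X_{t+1}/W^{\max}=1-W_t/W^{\max}$ can be any sequence in $(0,1]$. The missing endpoint does not affect (2), since restricting the costs to $[\delta,1]$ gives the same problem with all widths multiplied by $1-\delta$.

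## 3. Method

Suppose that we remove a short piece from the lower end of $[0,H]$ when recent costs have been high, and from the upper end when they have been low. This causes a miss only if the costs move to the opposite extreme and stay there for nearly a whole horizon. Groups of misses are therefore well separated, and most removals made while one group is unfolding are free of risk. By steadily increasing the number of removals, we can make these outnumber the ones that fail.

We first construct a suitable rate of increase and the resulting inference method. We then show that no valid method does better.

### 3.1. Gain sequences

**Definition 1 (Gain sequence).** Let $1\le\underline v\le\overline v$ and $K\ge1$ be integers. Integers $v_0,v_1,\ldots\in[\underline v,\overline v]$ form a gain sequence with delay $K$ and ratio $\Lambda>0$ if

$$
\sum_{l=0}^{j+K-1}v_l\ \ge\ \Lambda v_j\qquad\text{for all }j\ge0.\tag{4}
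$$

For a real number $L\ge10$, put

$$
\omega=\frac\pi L,\qquad \kappa=\omega\cot\omega,\qquad \lambda=e^{\kappa}\,\frac{\sin\omega}{\omega},\qquad \psi(u)=e^{\kappa u}\sin\omega u .
$$

Then $0.95<\kappa<1$ and $\lambda<e$. A Taylor expansion gives

$$
\lambda=e\left(1-\frac{\pi^2}{2L^2}+O(L^{-4})\right).\tag{5}
$$

Differentiation and the addition formula for the sine give

$$
\psi(u+1)=\lambda\psi'(u),\qquad \frac{\psi'(u)}{\psi(u)}=\kappa+\omega\cot\omega u,\tag{6}
$$

where the second identity is used for $0<u<L$. In particular, $\psi$ increases on $[0,L-1]$ and decreases on $[L-1,L]$.

**Lemma 1.** *For all integers $K,\underline v\ge1$ and every $L\ge10$, there is a gain sequence with delay $K$, lower bound $\underline v$, and*

$$
\overline v=\lceil\underline v\,e^{L-2}\rceil,\qquad \Lambda=\frac{K\lambda e^{-2/K}}{1+1/\underline v}.
$$

*Proof.* For $u\ge0$, let $\phi(u)=\psi\big((u+1)\wedge(L-1)\big)/\psi(1)$. This function is nondecreasing, and $1\le\phi\le e^{\kappa(L-2)}\le e^{L-2}$. By (6), its logarithmic derivative is at most $2\kappa<2$. For $0\le u\le L-2$,

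$$
\int_0^{u+1}\phi(s)\,ds\ \ge\ \frac1{\psi(1)}\int_0^{u+1}\psi(s+1)\,ds=\frac{\lambda\psi(u+1)}{\psi(1)}=\lambda\phi(u).
$$

The inequality between the outer terms persists for $u>L-2$, where $\phi$ is constant. Set $v_j=\lceil\underline v\,\phi((j+1)/K)\rceil$. Then

$$
\sum_{l=0}^{j+K-1}v_l\ \ge\ \underline vK\int_0^{j/K+1}\phi(s)\,ds\ \ge\ \underline vK\lambda\,\phi(j/K),
$$

whereas $v_j\le(1+1/\underline v)\,e^{2/K}\,\underline v\,\phi(j/K)$. This proves (4). ∎

### 3.2. Valid cost inference

Choose an integer $1\le z\le H/2$ and a gain sequence with delay $K=\lfloor H/z\rfloor-1$ and $\overline v\le z$. The method uses two integrators,

$$
A_t=\sum_{\tau<t}C_\tau,\qquad B_t=\sum_{\tau<t}(1-C_\tau).
$$

A *tick of type A* occurs at time $t\in\{1,\dots,T\}$ if $\lfloor A_t/z\rfloor>\lfloor A_{t-1}/z\rfloor$. Ticks of type B are defined in the same way. Number all ticks $i=1,2,\dots$ chronologically, with type A first in a tie.

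Call tick $i$ *lost* if ticks $i+1,\dots,i+K$ exist and all have the type opposite to that of $i$. This is known when tick $i+K$ occurs. If $i$ is lost, each of $i+1,\dots,i+K-1$ has the same type as its successor and is not lost. Hence

$$
\text{the indices of distinct lost ticks differ by at least }K.\tag{7}
$$

A *cycle* starts at tick $1$, and at tick $i+K$ for each lost tick $i$. Let $j(i)\ge0$ be the number of ticks preceding $i$ in its cycle. Define the error process $E_i$ and the gain $w_i$ recursively by

$$
E_i=\sum_{\substack{k\le i-K\\ k\text{ lost}}}w_k,\qquad
w_i=\begin{cases}v_{j(i)}&\text{if }E_i+\overline v\le m,\\ 0&\text{else.}\end{cases}\tag{8}
$$

Enforcing an error budget through saturation follows [1, 3]. Here, (7) allows us to reserve only $\overline v$ misses for all unresolved forecasts together.

If tick $i$ occurs at time $t$, it *trims* the intervals at those of the times $t,\dots,t+w_i-1$ that are less than $n$. A trim of type A removes $[0,z-\overline v)$ from $[0,H]$, and a trim of type B removes $(H-z+\overline v,H]$. The reported interval is what remains. It depends only on costs already observed.

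**Theorem 2.** *The method is valid. For every cost sequence, its saving satisfies*

$$
G\ \ge\ \frac{z-\overline v}{H}\,\min\left\{\Lambda(m-\overline v),\ \underline v\left(\frac nz-3\right)\right\}.\tag{9}
$$

*Proof.* We first show that only lost ticks cause misses. Let tick $i$ be of type A and occur at time $t$, so that $kz\le A_t<kz+1$ for some integer $k$. If its trim at time $s\le t+\overline v-1$ excludes the target, then $C_s^H<z-\overline v$, and

$$
A_{t+H}\le A_{s+H}<A_s+z-\overline v\le A_t+z-1<(k+1)z .
$$

There is thus no tick of type A in $(t,t+H]$. Moreover, $B_{t+H}-B_t>H-z\ge Kz$, so this period contains at least $K$ ticks of type B. Hence $i$ is lost. The argument for type B is symmetric.

The number of misses is therefore at most $\sum_{i\text{ lost}}w_i$. If this sum is nonzero, let $i$ be the last lost tick with $w_i>0$. By (7) and (8), the sum equals $E_i+w_i\le m$. This proves validity.

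Ticks of the same type are at least $z\ge\overline v$ periods apart, so their trims never occur at the same time. Trims of opposite types remove disjoint sets, since $2z\le H$. Each trim thus contributes $(z-\overline v)/H$ to $G$. Every tick up to time $n-\overline v$ makes all of its $w_i$ trims, and there are two cases.

Case i) Some tick up to time $n-\overline v$ has zero gain. For the first such tick $i$, we have $E_i>m-\overline v$, and all earlier ticks have gain $v_{j(\cdot)}$. By (7), each lost tick $k\le i-K$ lies in its own cycle, which ends at tick $k+K-1<i$. By (4), the gains in this cycle sum to at least $\Lambda w_k$. There are consequently at least $\Lambda E_i>\Lambda(m-\overline v)$ trims.

Case ii) Every tick up to time $n-\overline v$ has gain at least $\underline v$. We may assume $n\ge3z$, as (9) is otherwise trivial. Since $A_t+B_t=t$, the number of these ticks exceeds $(n-\overline v)/z-2\ge n/z-3$.

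In both cases, (9) follows. ∎

### 3.3. Unpredictable costs

A two-state Markov chain already rules out an exchange rate of $e$ or more.

**Theorem 3.** *For $H\ge2$ and all $n$ and $\beta$,*

$$
\rho\le\left(1+\frac1{H-1}\right)^{H-1}<e .
$$

*Proof.* Starting from $C_{-1}=0$, let the cost switch between $0$ and $1$ independently with probability $q=1/H$ in each period. Given the past, let $Y$ count the costs among $C_t,\dots,C_{t+H-1}$ that equal $C_{t-1}$. Each value $Y=0,\dots,H-1$ is produced by a path with one switch, which has probability $q(1-q)^{H-1}$. The value $Y=H$ has probability $(1-q)^H\ge q(1-q)^{H-1}$.

The same lower bound therefore holds for each of the $H+1$ values of $C_t^H$. The interval $\mathcal C_t$ excludes at least $H-|\mathcal C_t|$ of them, so its conditional miss probability is at least $(1-|\mathcal C_t|/H)(1-q)^{H-1}$. Summing over $t$ and using (1) gives $(1-q)^{H-1}\,\mathbb E[G]\le m$. ∎

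**Remark 2.** The same proof bounds the expected saving of any randomized method that makes at most $m$ misses in expectation.

To obtain the correction term, we let the switching rate vary. We work in continuous time, with one unit representing $H$ periods. For $L\ge10$ and $u\ge0$, put

$$
\eta(u)=\frac{\psi'}{\psi}\big((u+3)\wedge(L-3)\big).
$$

On $[3,L-3]$ we have $|\omega\cot\omega u|\le1/3$. The derivative of $\omega\cot\omega u$ is $-\omega^2-(\omega\cot\omega u)^2$, which lies in $(-1/4,0)$ there. By (6), $\eta$ is therefore nonincreasing and $\frac14$-Lipschitz, with values in $[\frac12,\frac43]$. Furthermore,

$$
\eta(u)\exp\left(-\int_u^{u+1}\eta\right)=\frac{\psi'(u+3)}{\psi(u+4)}=\frac1\lambda,\qquad 0\le u\le L-7.\tag{10}
$$

**Definition 2 (Switching process).** The right-continuous process $\zeta_s\in\{0,1\}$ starts from a given state and switches with intensity $\eta(u_s)$. Here the *age* $u_s$ is the time since the latest *reset*. Time $0$ is a reset, and a further reset occurs whenever one unit of time has passed since the latest switch or reset. We write $\mathcal F_s$ for the history up to time $s$.

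The pattern of switches starts afresh at each reset, and resets are at least one unit apart. Given any history, the probability of no switch during the next unit of time is at least $e^{-4/3}>1/4$.

**Lemma 4.** *For every Borel set $\mathcal B\subseteq[0,1]$,*

$$
\mathbb P\left[\int_s^{s+1}\zeta_\theta\,d\theta\in\mathcal B\ \middle|\ \mathcal F_s\right]\ \ge\
\begin{cases}|\mathcal B|/\lambda&\text{if }u_s\le L-7,\\ |\mathcal B|/8&\text{always.}\end{cases}
$$

*Proof.* Let $Y$ be the time spent in state $\zeta_s$ during $[s,s+1]$. The integral is $Y$ or $1-Y$, according to $\zeta_s$. It suffices to bound from below the density of the absolutely continuous part of the conditional law of $Y$.

The value $Y=y\in(0,1)$ is produced by a single switch at $s+y$. These paths contribute density at least $\frac12e^{-4/3}>\frac18$, which proves the second bound. The same value is produced by exactly two switches, at $s+\theta$ and $s+\theta+1-y$, for any $0<\theta<y$. This parametrization has unit Jacobian, and the product of the two intensities is at least $1/4$.

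Suppose that $u=u_s\le L-7$. Let $r\in(0,1]$ be the time remaining until the next reset if no switch occurs. The latest switch or reset took place $1-r$ units ago, so $u\ge1-r$.

Case i) $y<r$. None of the above paths has a reset in $(s,s+1)$. By the Lipschitz bound and (10), they contribute density at least

$$
\left(\eta(u+y)+\frac y4\right)\exp\left(-\int_u^{u+1}\eta\right)\ \ge\ \frac1\lambda .
$$

Case ii) $y>r$. Keep the one-switch path and the two-switch paths with $r<\theta<y$. Each has exactly one reset in $(s,s+1)$, at time $s+r$. Since $\eta$ is nonincreasing and $u\ge1-r$, its integrated intensity is

$$
\int_u^{u+r}\eta+\int_0^{1-r}\eta\ \le\ \int_0^1\eta .
$$

These paths contribute density at least

$$
\left(\eta(y-r)+\frac{y-r}4\right)\exp\left(-\int_0^1\eta\right)\ \ge\ \eta(0)\exp\left(-\int_0^1\eta\right)=\frac1\lambda .\qquad ∎
$$

A method can thus save more than $\lambda$ per expected miss only when the age is large. The next lemma shows that this is exponentially rare.

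**Lemma 5.** *Let $\gamma=8Le^{8-L}$. For every bounded, positive, integer-valued stopping time $J$,*

$$
\mathbb E\left[\sum_{j=0}^{J-1}\mathbb 1(u_j>L-8)\right]\le\gamma\,\mathbb E[J].
$$

*Proof.* Let $R$ be the first positive reset time and put $Q(s)=\mathbb P[R>s]$, so that $Q=1$ on $[0,1)$. For $\theta>0$, we have $R=\theta+1$ exactly when a switch occurs at $\theta$, before any positive reset, and is followed by a unit of time without switches. By (10),

$$
Q(s+1)=Q(1)-\frac1\lambda\int_0^sQ(\theta)\,d\theta,\qquad 0\le s\le L-7 .
$$

Put $F(s)=e^sQ(s)$. Since $\lambda<e$, we get $F'(s+1)\le F(s+1)-F(s)$ for almost every $s$ in this range. Hence $F(s+1)-\int_s^{s+1}F$ is nonincreasing. Its value at $s=0$ is at most $e-(e-1)=1$, so

$$
F(s+1)\le1+\int_s^{s+1}F .
$$

The function $3+2s$ satisfies this relation with equality and exceeds $F$ on $[0,1]$. Since $F$ is continuous on $[1,L-6]$, a first point of contact would contradict the inequality. Thus $F(s)<3+2s$ on $[0,L-6]$, and $Q(L-8)\le2Le^{8-L}$.

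A unit of time without switches forces a reset, so $Q(s+1)\le\frac34Q(s)$ for all $s\ge0$. It follows that

$$
\mathbb E\big[\lceil(R-L+8)^+\rceil\big]=\sum_{k\ge0}Q(L-8+k)\le\gamma .
$$

Given the history at any reset, the expected number of integer times before the next reset at which the age exceeds $L-8$ is therefore at most $\gamma$. Every time counted in the lemma follows a reset in some interval $[i,i+1)$ with integer $i<J$. Each such interval contains at most one reset, and $\{i<J\}\in\mathcal F_i$. The expected count is consequently at most $\gamma\sum_{i\ge0}\mathbb P[i<J]=\gamma\,\mathbb E[J]$. ∎

### 3.4. Minimax width

If the switching process ran without interruption, a method could wait at no cost for a large age. We prevent this by stopping the process whenever the method has little at risk.

**Theorem 6.** *For all $n,H,\beta$, every $L\ge10$ and every $\varepsilon\in(0,1]$,*

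$$
\rho\ \le\ \lambda(1+4\varepsilon)+\frac{320\,Le^{8-L}}{\varepsilon}\,(N\vee1).\tag{11}
$$

*Proof.* Fix a valid method. We construct a random cost sequence in phases.

*Construction.* Outside a phase, set $C_t=0$ if $t\ge n$ or $|\mathcal C_t|=H$. Nothing is saved at these times. Otherwise, start a phase at $t_0=t$. The interval $\mathcal C_{t_0}$ excludes $0$ or $H$. Start a fresh switching process in a state with $H\zeta_0\notin\mathcal C_{t_0}$, and extend the costs observed so far by the *virtual* costs

$$
\widetilde C_{t_0+k}=H\int_{k/H}^{(k+1)/H}\zeta_s\,ds\in[0,1],\qquad k\ge0 .
$$

Along this sequence, the interval at time $t_0+k$ is $\mathcal F_{k/H}$-measurable, and its target is $H\int_{k/H}^{k/H+1}\zeta_s\,ds$.

For $j\ge0$, let *block* $j$ consist of the $H$ times beginning at $t_0+jH$. Let $V_j$ count the misses along the virtual sequence among forecasts issued in this block. No forecasts are issued at times $t\ge n$. The method is valid on the virtual sequence too, so $V_j\le H\wedge m$. Define

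$$
J=\min\{j\ge1:\ \mathbb E[V_{j-1}\mid\mathcal F_j]\le\varepsilon\}.
$$

This stopping time is bounded, since $V_j=0$ for blocks beginning at or after time $n$. The actual costs follow the virtual ones for $J$ blocks, after which the phase ends. Costs at times $t\ge T$ are discarded.

*One phase.* All expectations in this step are conditional on the history at $t_0$. Let $M$ count the actual misses among forecasts issued in the phase, and put $V=\sum_{j<J}V_j$. If there is no switch in the first block, the forecast at $t_0$ misses. Hence $\mathbb E[M]\ge1/4$.

Actual and virtual intervals agree throughout the phase, and their targets agree except possibly in its last block. Thus

$$
M\ \ge\ V-V_{J-1}=\sum_{j\ge1}\mathbb 1(J>j)\,V_{j-1}.
$$

The definition of $J$ gives both $\mathbb E[V_{J-1}]\le\varepsilon$ and $\mathbb E[M]\ge\varepsilon(\mathbb E[J]-1)$. Together with $\mathbb E[M]\ge1/4$, these imply

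$$
\mathbb E[V]\le(1+4\varepsilon)\,\mathbb E[M],\qquad \mathbb E[J]\le\frac5\varepsilon\,\mathbb E[M].\tag{12}
$$

If $u_j\le L-8$, the age is at most $L-7$ throughout block $j$. By Lemma 4, the expected saving in this block, given $\mathcal F_j$, is then at most $\lambda\,\mathbb E[V_j\mid\mathcal F_j]$. Otherwise, it is at most $8\,\mathbb E[V_j\mid\mathcal F_j]\le8(H\wedge m)$. Since $\{j<J\}\in\mathcal F_j$, Lemma 5 bounds the expected saving in the phase by

$$
\lambda\,\mathbb E[V]+8\gamma\,(H\wedge m)\,\mathbb E[J].\tag{13}
$$

*All phases.* There are at most $n$ phases and at most $m$ actual misses in total. Let $J_{\rm tot}$ be the total number of blocks used. By (12), $\mathbb E[J_{\rm tot}]\le5m/\varepsilon$. The blocks are disjoint, and at most one of them begins at or after time $n$. Hence also $J_{\rm tot}\le n/H+2\le3\,(1\vee n/H)$. By (3),

$$
(H\wedge m)\,\mathbb E[J_{\rm tot}]\le\frac5\varepsilon\,(H\wedge m)\min\left\{m,\ 1\vee\frac nH\right\}\le\frac{5m}\varepsilon\,(N\vee1).
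$$

Summing (13) over the phases and using (12) gives

$$
\mathbb E[G]\le m\left(\lambda(1+4\varepsilon)+\frac{40\gamma}{\varepsilon}(N\vee1)\right).
$$

Some cost sequence has a saving no larger than this expectation, which proves (11). ∎

We can now match the two bounds.

**Theorem 7.** *Uniformly in $n$, $H$ and $\beta$, as $N\to\infty$,*

$$
\boxed{\ \rho=e\left(1-\frac{\pi^2}{2\ln^2N}+O\!\left(\frac{\ln\ln N}{\ln^3N}\right)\right)\ }\tag{14}
$$

*and the method of Theorem 2 attains this rate. Along any sequence of parameters, $\rho\to e$ if and only if $N\to\infty$.*

*Proof.* Let $N$ be large, and put $\ell=\ln N$ and $\varepsilon=\ell^{-3}$.

For the upper bound, take $L=\ell+7\ln\ell$ in Theorem 6. Then $\rho\le\lambda+O(\varepsilon)$.

For the lower bound, apply Lemma 1 with

$$
L=\ell-9\ln\ell,\qquad z=\lfloor\varepsilon H\rfloor,\qquad K=\lfloor H/z\rfloor-1,\qquad \underline v=\left\lceil\frac{1\vee\beta H}{\varepsilon}\right\rceil .
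$$

Since $e^L=\varepsilon^3N$, (3) gives

$$
\overline v\le2\underline v\,e^{L-2}\le4e^{-2}\varepsilon^2N(1\vee\beta H)\le\varepsilon^2(H\wedge m).
$$

As $H\ge N\ge\varepsilon^{-2}$, we have $z=\varepsilon H(1-O(\varepsilon))$. In particular $\overline v\le z\le H/2$, so Theorem 2 applies. Each of

$$
\frac{\overline v}z,\qquad\frac{\overline v}m,\qquad\frac1{\underline v},\qquad\frac1K,\qquad\frac zn,\qquad1-\frac{Kz}H
$$

is $O(\varepsilon)$. Including the prefactor, the first term of the minimum in (9) is therefore $\lambda m(1-O(\varepsilon))$. The second is $(1-O(\varepsilon))\,\underline vn/H\ge(1-O(\varepsilon))\,m/\varepsilon$, which is larger. Hence $\rho\ge\lambda-O(\varepsilon)$.

In both bounds $L=\ell+O(\ln\ell)$, so (14) follows from (5).

Finally, suppose that $N\le N_0$. Take $\varepsilon=L^{-3}$ in (11). By (5), the right-hand side is at most a constant less than $e$, once $L$ is fixed and large enough in terms of $N_0$. This proves the last assertion. ∎

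## 4. Numerical examples

The following values are evaluations of Theorems 2 and 3.

### 4.1. Short horizons

The experiments in [1] use a coverage level of $95\%$ with $H=10$ and $H=48$. Theorem 3 gives $\rho<2.59$ and $\rho<2.70$, respectively. For every valid method, some cost sequence in $[0,1]$ therefore forces an average width of at least $87.0\%$ and $86.5\%$ of the cost range. A guarantee of narrower intervals requires further restrictions on the costs, whichever nominal predictor is used.

### 4.2. A weekly horizon

Take half-hourly periods with $H=336$, $n=50\,000$ and $\beta=0.002$, so that $m=100$. With $z=37$ we have $K=8$. The sequence

$$
1,1,1,1,\ 2,2,2,2,\ 3,3,3,\dots
$$

is a gain sequence with ratio $\Lambda=12$, since its first $8$, $12$ and $16$ terms sum to $12$, $24$ and $36$. Theorem 2 guarantees

$$
G\ge\frac{34}{336}\cdot12\cdot97>117
$$

for every cost sequence. If the targets were unrelated, no method could guarantee more than $100$.

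## 5. Discussion

We have determined, to second order, the worst-case width of certified forecasts of a horizon cost. Overlap between the targets raises the value of a permitted miss from one cost range to nearly $e$ cost ranges.

The parameter $N$ is the range available to the gain in (8). The gain must be at least $1$, and of order $\beta H$ or more if the budget is to be used within $n$ periods. It can exceed neither the horizon $H$ nor the budget $m$. The ratio of these limits is $N$, and Theorem 7 shows that the same ratio constrains every deterministic valid method.

The convergence in (14) is slow. At the short horizons of Section 4.1, our construction does not improve on $\rho\ge1$, and the exact value of $\rho$ remains open. The construction also uses no nominal predictor. It can be combined with a data-driven method, such as that of [1], by dividing the error budget and intersecting the two intervals. The result is valid and never wider than either component.

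We have treated the order policy as given. A policy that is allowed some stockouts can also influence how predictable its own costs are, and the resulting trade-off between service level and width is a natural subject for further work.
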